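# Global Newton Nonholonomic Source Seeking for Maps with One Nondegenerate Peak and Bounded Hessian

Claude

*Autonomous unpublished manuscript*

**Abstract.** The Newton source seeker of Todorovski and Krstić is semiglobally practically stable on isotropic quadratic maps. We give a seeker for the same unicycle, again with constant angular velocity and without position measurements, that converges to the source exactly, from every initial condition, with a user-assigned exponent. The map may be anisotropic and nonconcave. It must be $C^2$, with a bounded Hessian, compact superlevel sets and a single critical point, which is nondegenerate. One tuning serves all such maps, the speed is positive and bounded, and no averaging is used. The feedback can also be realized by steering alone, at constant speed and with a bounded turning rate. On strictly concave quadratic maps it then converges globally, with a Hessian-independent exponent, to an orbit centered at the source. On the general class the steering result is semiglobal and practical.

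## I. Introduction

We construct a Newton-based seeker that brings a unicycle with constant angular velocity to the source globally and exactly, with an exponent chosen in advance. The exponent is the same for every $C^2$ map with a bounded Hessian, compact superlevel sets and a single, nondegenerate critical point.

*Background:* Gradient-based source seekers tune either the forward velocity [20] or the angular velocity [3], [15], and their rates depend on the unknown Hessian. Newton-based extremum seeking (ES) removes this dependence when the argument of the map is fully actuated [6], [10], [13].

Todorovski and Krstić [16] brought the Newton approach to the unicycle. Their Theorem 1 gives semiglobal practical stability under forward velocity tuning, for $F(x)=F^*-\frac12H|x-x^*|^2$ with scalar $H>0$. The Hessian-independent rate is obtained for the linearized average system, and it cannot exceed the angular velocity. They point to a steering-based Newton seeker as desirable, and report that the direct construction fails.

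Later work has relaxed some of these restrictions separately. Yilmaz, Diagne and Krstić [19] obtain exact exponential convergence at an assigned rate. At constant probing frequency, their gain condition involves a lower bound on the curvature of the map. Their unicycle design treats quadratic maps by averaging. Yang, Dong and Zhou [18] treat nonconcave maps with one nondegenerate critical point, using both inputs and an offset sensor. Their average system is gradient-like, and convergence is semiglobal and practical. Wang [17] gives local and semiglobal torque feedbacks for radial maps. Seekers that do not rest on averaging include hybrid [12] and sliding-mode [11] designs. We know of no earlier feedback that, with one input held constant, converges globally and exactly on nonconcave maps at a map-independent exponential rate.

*Contribution:* We design one locally Lipschitz, time-invariant feedback for the radius of curvature of the path and prove three results.

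1. With the plant and actuation of [16], convergence is global and exact on the class of maps above. The actual trajectory has the assigned exponent, which may be arbitrarily large at any given angular velocity (Theorem 1). Without the Hessian bound, the same convergence holds semiglobally (Section VI).
2. With steering alone, any constant speed and any prescribed bound on the turning rate, the vehicle converges globally to a source-centered orbit on every strictly concave quadratic map. The exponent is assignable and Hessian-independent (Theorem 2).
3. On the class of Theorem 1, both realizations converge semiglobally and practically in spite of small actuator errors and small sensor noise (Theorem 3).

These gains have a cost. The controller has 32 states, against two in [16]. The constants in front of the exponentials and the disturbance margins depend on the map and on the initial state. For exact convergence, sensor noise must vanish with the square of the probing radius.

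Several ingredients are borrowed. The filter is the standard Kalman-like observer with exponential forgetting [2]. Parameter estimation is used for ES in [7] and for quadratic fields in [5]. The role of linearly independent monomials of the dither is identified in [8]. Shrinking dithers appear in [13], [19]. Shrinking the radius when a sufficient-increase test fails comes from derivative-free optimization [4], [9], and circling a freely movable virtual point is related to transverse functions [14]. Step 2 of the main proof adapts the Łojasiewicz finite-length argument [1]. The new elements are a forward-only path that is persistently exciting whatever the feedback does, and a continuous-time radius law that makes the loop globally convergent without time-scale separation.

*Organization:* Section II recalls the filter, and Section III states the problem. Section IV explains why an ordinary equilibrium cannot have a Hessian-independent rate. Section V contains the design and the theorems, and Section VI gives two examples. The propositions are proved in the Appendix.

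*Notation:* $|\cdot|$ is the Euclidean norm, $\|\cdot\|$ is the induced norm, and $e_1,e_2$ is the standard basis of $\mathbb R^2$. We write
$$J=\begin{bmatrix}0&-1\\1&0\end{bmatrix},\qquad \psi(w)=\min\{1,\max\{0,2w-1\}\}.$$
The map $\operatorname{sat}_\epsilon$ is the projection onto the closed disc of radius $\epsilon$ about the origin. For symmetric $G$, the matrix $[G]_\eta$ is obtained by raising to $\eta$ every eigenvalue below $\eta$. It is Lipschitz in $(G,\eta)$. A prime denotes $d/ds$. Differential inequalities hold almost everywhere, and $C$ denotes constants that may change from line to line.

## II. Preliminaries: Least-Squares Riccati Filters

Let $m>0$. Let the matrix $A(s)$, the vector $\phi(s)$ and the scalar $y(s)$ be measurable and locally bounded. Consider
$$\begin{aligned}\vartheta'&=A\vartheta+\Gamma\phi\,(y-\phi^\top\vartheta),\\ \Gamma'&=2m\Gamma+A\Gamma+\Gamma A^\top-\Gamma\phi\phi^\top\Gamma,\qquad \Gamma(0)\succ0.\end{aligned}\tag{1}$$
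The following facts are standard.

**Lemma 1.** *The solution of (1) has no finite escape time, and $M=\Gamma^{-1}\succ0$. If $\bar\vartheta'=A\bar\vartheta+\mu$, then $V=(\vartheta-\bar\vartheta)^\top M(\vartheta-\bar\vartheta)$ satisfies*
$$V'\le-2mV+(y-\phi^\top\bar\vartheta)^2+2\sqrt{V\|M\|}\,|\mu|.\tag{2}$$
*If $\mu=0$, then also*
$$(\bar\vartheta^\top M\bar\vartheta)'=-2m\,\bar\vartheta^\top M\bar\vartheta+(\phi^\top\bar\vartheta)^2.\tag{3}$$

*Proof.* The matrix $M$ solves the linear equation $M'=-2mM-A^\top M-MA+\phi\phi^\top$, so it is positive definite by variation of constants. The equation for $\vartheta$ is then linear. Differentiation gives (3) and
$$V'=-2mV+(y-\phi^\top\bar\vartheta)^2-(y-\phi^\top\vartheta)^2-2(\vartheta-\bar\vartheta)^\top M\mu.\qquad\blacksquare$$

## III. Unicycle Source Seeking Problem

The vehicle is
$$\dot x=u_1Ye_1,\qquad \dot\theta=u_2,\qquad y=F(x),\qquad Y=e^{J\theta},\tag{4}$$
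with position $x\in\mathbb R^2$ and heading $\theta$. Only $y$ is measured.

**Assumption 1** (Single-peak field). *The map $F$ is $C^2$, with $\|\nabla^2F\|\le L$ for some unknown $L$. The set $\{x:F(x)\ge F(w)\}$ is compact for every $w\in\mathbb R^2$. There is exactly one critical point $x^*$, and $H=-\nabla^2F(x^*)\succ0$.*

It follows that $x^*$ is the unique maximizer and that $\inf F$ is not attained. We write $F^*=F(x^*)$ and
$$Q^*(x)=F^*-\tfrac12(x-x^*)^\top H(x-x^*).$$
We call $F$ *quadratic* if $F=Q^*$. The maps of [16] are the quadratic maps for which $H$ is a multiple of $I$. Assumption 1 also admits the nonconcave maps $\exp(-x^\top Px)$ and $(1+x^\top Px)^{-1}$, where $P\succ0$.

We design a feedback for the radius of curvature $R>0$ and realize it in one of two ways:
$$u_1=\omega_0R,\qquad u_2=\omega_0\qquad\text{(speed tuning)},\tag{5a}$$
$$u_1=U,\qquad u_2=U/R\qquad\text{(steering)}.\tag{5b}$$
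Here $\omega_0,U>0$ are constants. In terms of the commanded turn $s=\int_0^tu_2$, both give
$$x'=RYe_1,\qquad\theta'=1.\tag{6}$$
The controller is written in the variable $s$. It is implemented in time by multiplying its right-hand sides by $u_2$.

## IV. Source Seeking with a Constant Steady-State Signal

On a distance-dependent map, the natural steady states are rest at the source and motion on a circle around it. In both, $y$ is constant and carries no information on the Hessian. The next observation shows the consequence.

**Proposition 1.** *Let $F$ be quadratic with $H$ a multiple of $I$, and let $\dot w=k_0(w,y)$, $u=k(w,y)$ be a $C^1$ feedback. Suppose that the closed loop, in the coordinates $(Y^\top(x-x^*),w)$, has an equilibrium with output $y_e$. Then it has the same equilibrium for each map $y_e+\tau(F-y_e)$, $\tau>0$. As $\tau\to0$, two eigenvalues of the linearization approach the imaginary axis.*

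Such an equilibrium therefore cannot attract at a Hessian-independent rate. Our design avoids this in two ways. Under steering, the limit orbit is not a circle. Under speed tuning, the vehicle rests only in the limit where the probing radius is zero, and this limit lies on the boundary of the controller's state space.

## V. Global Newton-based Source Seeking

### A. Design

The user chooses a rate $\lambda>0$, a regularization constant $\delta>0$ and a final radius $\rho_*\ge0$. Set
$$m=1+2\lambda,\quad a=\frac1{32m},\quad\epsilon=\frac a{20},\quad\nu=\frac\epsilon m,\quad\gamma=\frac{\epsilon^2}{4m},\quad\kappa=\begin{bmatrix}-2m\\m^2-1\end{bmatrix}.\tag{7}$$

*Path generator.* The states $\beta,r,\sigma,\zeta$ are driven by signals $v$ and $\chi$ defined below:
$$\begin{aligned}&\beta'=3,\qquad r'=-\lambda\sigma r,\qquad 2m\sigma'=1-\chi-\sigma,\\&\zeta'=(\ell I-J+e_1\kappa^\top)\zeta-v.\end{aligned}\tag{8}$$
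Here $\rho=\rho_*+r$ is the probing radius and $\ell=\lambda\sigma r/\rho=-\rho'/\rho$. With $b=1+a\cos\beta$, the control is
$$R=\rho(1-8a\cos\beta)+2\rho'b'+\rho''b+\rho\kappa^\top\zeta,\tag{9}$$
where $b'=-3a\sin\beta$, $\rho'=-\lambda\sigma r$ and $\rho''=(\lambda^2\sigma^2-\lambda\sigma')r$. Define
$$\xi=\begin{bmatrix}b'-\ell b\\-b\end{bmatrix}+\zeta,\qquad c=x-\rho Y\xi.\tag{10}$$
The vehicle circles the virtual center $c$. The controller knows $\xi$, but not $c$.

*Riccati filter.* Identify $\vartheta=(f,g_1,g_2,G_{11},G_{12},G_{22})$ with $(f,g,G)$, where $G$ is symmetric. We use (1), with $\phi$ and $A$ defined by
$$\begin{aligned}\phi^\top\vartheta&=f+g^\top\xi-\tfrac12\xi^\top G\xi,\\A\vartheta&=\big(g^\top v,\ -(\ell I+J)g-Gv,\ -2\ell G+GJ-JG\big).\end{aligned}\tag{11}$$

*Newton law and increase test.* Let
$$\eta=\delta\rho^2\sqrt r,\qquad K=[G]_\eta,\qquad N=K^{-1}g,\qquad v=\operatorname{sat}_\epsilon(mN),\tag{12}$$
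$$\chi=\psi\Big(\frac{|v|}\epsilon\Big)\,\psi\Big(\frac{f'}{\gamma\eta}\Big).\tag{13}$$
The symbols $f'$ and $\sigma'$ stand for the right-hand sides in (1) and (8). No signal is differentiated, and there is no algebraic loop. Since $v$ is a positive multiple of $N$ and $|v|\le m|N|$,
$$g^\top v\ge\lambda_{\min}(K)|N||v|\ge\eta|v|^2/m.\tag{14}$$

The idea is as follows. The filter fits a quadratic model to the recent measurements, and the center moves in the Newton direction of that model. While the Newton step is long and the fitted value $f$ rises, $\chi=1$ and the contraction of $\rho$ is switched off. When the step is short or $f$ fails to rise, $\chi=0$ and the contraction is switched on.

The state space $\mathcal X$ consists of all $x\in\mathbb R^2$, angles $\theta,\beta$ modulo $2\pi$, $r>0$, $\sigma\in[0,1]$, $\vartheta\in\mathbb R^6$, $\Gamma\succ0$, and $\zeta$ with
$$|\zeta_1-m\zeta_2|\le2\epsilon,\qquad|\zeta_2|\le3\epsilon/(1+\lambda).$$
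The closed loop is locally Lipschitz on $\mathcal X$.

To study robustness we also consider
$$\dot x=u_1(Ye_1+d_1),\qquad\dot\theta=u_2(1+d_2),\qquad y=F(x)+\rho^2d_0,\tag{15}$$
with $d=(d_0,d_1,d_2)$ measurable and bounded, and still $s=\int_0^tu_2$. Assumption 1 is in force from now on.

**Proposition 2** (Motion). *For any such $d$, solutions exist and remain in $\mathcal X$ for all $s\ge0$, and*
$$\tfrac14\rho\le R\le2m^2\rho,\qquad|\xi|\le2m,\qquad(\rho\xi)'+J\rho\xi=Re_1-\rho v.\tag{16}$$
*In particular, $c'=\rho Yv$ when $d=0$.*

**Proposition 3** (Excitation). *There is $\alpha>0$, depending only on $\lambda$ and on upper bounds for $\|\Gamma(0)\|$ and $\|\Gamma(0)^{-1}\|$, such that for every $d$*
$$\alpha I\preceq M(s)\preceq\alpha^{-1}I,\qquad s\ge0.\tag{17}$$

For a $C^2$ function $Q$, put
$$\vartheta_Q=\big(Q(c),\ \rho Y^\top\nabla Q(c),\ -\rho^2Y^\top\nabla^2Q(c)Y\big).$$
If $Q$ is a polynomial of degree at most two, then $\phi^\top\vartheta_Q=Q(x)$. If moreover $d=0$, differentiation with $c'=\rho Yv$ and $Y'=YJ$ gives
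$$\vartheta_Q'=A\vartheta_Q.\tag{18}$$

**Proposition 4** (Estimation). *Let $d=0$, $\Delta=|\vartheta-\vartheta_F|/\rho^2$ and $\iota=(f'-g^\top v)/\rho^2$. Then*
$$\Delta(s)+|\iota(s)|\le D:=C\,(L+\Delta(0)),\qquad s\ge0,\tag{19}$$
*where $C$ depends only on $\lambda$ and $\alpha$. Moreover, $\Delta\to0$ and $\iota\to0$ if $F$ is quadratic, or if $\rho\to0$ and $c$ is bounded.*

Near the source we use the quantities
$$q=\frac{Y^\top(c-x^*)}\rho,\qquad E=\frac{(\vartheta-\vartheta_{Q^*})^\top M(\vartheta-\vartheta_{Q^*})}{\rho^4},\qquad\varpi(\rho)=\max_{|w-x^*|\le3m\rho}\frac{|F(w)-Q^*(w)|}{\rho^2}.$$
Note that $\varpi(\rho)\to0$ as $\rho\to0$, and that $\varpi\equiv0$ for quadratic maps.

**Proposition 5** (Capture). *Given $F,\lambda,\delta,\alpha$, there are $\bar E,\bar r,\bar d,C>0$ with the following property. Let $|d|\le\bar d$, and let either $\rho_*\le\bar r$ or $F$ be quadratic. A solution that satisfies (17) and lies in*
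$$\mathcal T=\{|q|<2\nu,\ E<\bar E,\ r<\bar r\}$$
*at $s=s_1$ remains in $\mathcal T$. For $s\ge s_1$ it satisfies $|x-x^*|\le3m\rho$ and*
$$\begin{aligned}|N+q|&\le C\sqrt E,\\|q|'&\le(\ell-m/2)|q|+C(\sqrt E+|d|),\\E'&\le-2E+(\varpi(\rho)+|d|)^2+C|d|.\end{aligned}\tag{20}$$
*Furthermore $\sigma\to1$, the function $r(s)e^{\lambda s}$ is nondecreasing, and*
$$r(s)\le e^{\lambda(5+2m)}r(s_1)e^{-\lambda(s-s_1)},\qquad s\ge s_1.\tag{21}$$

### B. Analysis

Let $\mathbf e=(x-x^*,\,r,\,f-F^*,\,g,\,G)$.

**Theorem 1** (Global Newton source seeking). *Consider (4) with speed tuning (5a) and the feedback (1), (7)–(13). Let $\lambda,\delta,\omega_0>0$ be arbitrary and let $\rho_*=0$. Under Assumption 1 the following hold.*

1. *(Global convergence with the assigned exponent.) For every initial state in $\mathcal X$, all states are bounded, $0<u_1\le2m^2\omega_0r(0)$, and $YGY^\top/\rho^2\to H$. There is $r_\infty>0$ such that*
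$$Y^\top(x-x^*)=r_\infty e^{-\lambda\omega_0t}\left(\begin{bmatrix}b'-\lambda b\\-b\end{bmatrix}+o(1)\right).\tag{22}$$
*In particular, $\lim_{t\to\infty}t^{-1}\ln|x(t)-x^*|=-\lambda\omega_0$.*
2. *(Uniformity.) For every compact $\mathcal C\subset\mathcal X$ there is $C$ such that $|\mathbf e(t)|\le Ce^{-\lambda\omega_0t}$ for all $t\ge0$ and all initial states in $\mathcal C$.*
3. *(Stability.) As $\mathbf e(0)\to0$, we have $\sup_{t\ge0}|\mathbf e(t)|\to0$. This is uniform in $\theta(0),\beta(0),\sigma(0),\zeta(0)$ and in $\Gamma(0)$ from any compact set of positive definite matrices.*

**Theorem 2** (Newton source seeking by steering). *Consider (4) with steering (5b) and the same feedback. Let $\lambda,\delta,U,\rho_*>0$ be arbitrary, and let $F$ be quadratic with any $H\succ0$. For every initial state in $\mathcal X$, all states are bounded, $0<u_2\le4U/\rho_*$, $YGY^\top/\rho^2\to H$, and*
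$$\lim_{t\to\infty}\frac1t\ln\left|x-x^*-\rho_*Y\begin{bmatrix}b'\\-b\end{bmatrix}\right|=-\frac{\lambda U}{\rho_*}.\tag{23}$$

The limit orbit in (23) is a closed convex curve with threefold symmetry about $x^*$. It lies within distance $9\rho_*/8$ of $x^*$.

**Theorem 3** (Robustness, and steering on general maps). *Let Assumption 1 hold, fix $\lambda,\delta>0$, and let $\mathcal C\subset\mathcal X$ be compact. There are $C,\hat\rho,\hat d>0$ such that, for $0\le\rho_*\le\hat\rho$ and $|d|\le\hat d$, every solution of (15) under the feedback that starts in $\mathcal C$ satisfies*
$$|x-x^*|\le3m\rho_*+Ce^{-\lambda s},\qquad s\ge0.\tag{24}$$
*Under speed tuning, $s=\omega_0t$. Under steering with $\rho_*>0$, we have $0<u_2\le4U/\rho_*$ and $\liminf_{t\to\infty}s/t\ge U/(2\rho_*)$.*

*Proof of Theorems 1 and 2.* We take $d=0$ and work in the variable $s$. Two cases are treated together: (A) $\rho_*=0$, and (B) $\rho_*>0$ with $F$ quadratic. The input bounds follow from (16), and the bound on $\Gamma$ from (17). The rest takes five steps.

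**Step 1.** *The radius contracts.*

By (13), (14) and (19),
$$|f-F(c)|\le D\rho^2,\qquad f'\ge-D\rho^2,\qquad \chi>0\ \Rightarrow\ f'>\gamma\eta/2.\tag{25}$$
By (8), the integrals $\int_0^s\sigma$ and $\int_0^s(1-\chi)$ differ by at most $2m$.

Suppose that $\int_0^\infty(1-\chi)<\infty$. Then $r$, and hence $\eta$, is bounded away from zero, and the set $\{s:\chi=0\}$ has finite measure. So (25) gives $f\to\infty$. This contradicts $f\le F^*+D\rho(0)^2$.

Both integrals therefore diverge. Consequently $r\to0$, and there is a sequence $s_j\to\infty$ with $\chi(s_j)<1$.

**Step 2.** *The center is bounded in case (A).*

Here $\rho=r$. Define
$$B=\rho^2\Big(2m(1-\sigma)+\frac1{2\lambda}\Big),\qquad W=f-2DB.$$
From (8),
$$B'=-(1-\chi)\rho^2-4\lambda m\sigma(1-\sigma)\rho^2\le-(1-\chi)\rho^2.$$
By (25), $W'\ge D\rho^2$ when $\chi=0$, and $W'\ge\frac12\gamma\delta\rho^{5/2}$ when $\chi>0$. Since $\rho\le\rho(0)$, there is $k>0$ with
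$$W'\ge k\rho^{5/2},\qquad|W-F(c)|\le CD\rho^2,\tag{26}$$
where $C$ depends only on $\lambda$. Thus $W$ increases strictly to a finite limit $W_\infty$, and $F(c)\to W_\infty$.

Suppose that $W_\infty=\inf F$. Then $\Omega=W_\infty-W$ satisfies
$$0<\Omega\le F(c)-W\le CD\rho^2,$$
and so
$$(\Omega^{1/4})'\le-\tfrac14k\,\Omega^{-3/4}\rho^{5/2}\le-\tfrac14k\,(CD)^{-3/4}\rho.$$
Hence $\int_0^\infty\rho<\infty$. Since $|c'|\le\epsilon\rho$, the center converges to a point at which $F$ attains its infimum. This is impossible.

Therefore $W_\infty>\inf F$, and $c$ eventually stays in a compact superlevel set. By Proposition 4, $\Delta\to0$ and $\iota\to0$ in both cases.

**Step 3.** *The solution enters $\mathcal T$.*

In this step all quantities are evaluated at $s_j$, and $j\to\infty$. Put $\bar K=K/\rho^2$. This matrix is bounded by (19), and $\bar K\succeq\delta\sqrt r\,I$.

If $|N|\ge\nu$, then $|v|=\epsilon$, and $\chi<1$ forces $f'<\gamma\eta$. With (14) this gives
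$$|N|\ge\nu\quad\Rightarrow\quad\epsilon\lambda_{\min}(\bar K)|N|\le\gamma\delta\sqrt r+|\iota|.\tag{27}$$
In case (A) it follows that $|N|=O(\rho^{-1/2})$. Hence
$$|\nabla F(c)|\le\rho|\bar KN|+\rho\Delta=O(\sqrt\rho).$$
Since $c$ is bounded and $x^*$ is the only critical point, $c(s_j)\to x^*$ in case (A).

In both cases, then, $YGY^\top/\rho^2\to H$. Since $r\to0$, also $Y\bar KY^\top\to H$. The right side of the inequality in (27) tends to zero, so $|N|<\nu$ for large $j$.

Next, $\nabla F(c)=-(H+o(1))(c-x^*)$ and $\Delta\to0$ give
$$N=-(I+o(1))q+o(1).$$
Thus $|q|\le\nu+o(1)$, and in particular $|c-x^*|=O(\rho)$. By Taylor's theorem, $|\vartheta_F-\vartheta_{Q^*}|=o(\rho^2)$ in case (A). In case (B) this difference is zero. By (17), $E(s_j)\to0$. The solution therefore lies in $\mathcal T$ at $s_j$ for large $j$.

**Step 4.** *The exact rate.*

Proposition 5 gives $\sigma\to1$ and $r(s)e^{\lambda s}\to r_\infty\in(0,\infty)$. Since $\ell-m/2\le-1/2$, the inequalities (20) give in turn $E\to0$, $q\to0$ and $v\to0$. In particular, $x$ and $\vartheta$ are bounded and $YGY^\top/\rho^2\to H$.

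With $\zeta_0=\zeta_1-m\zeta_2$, the last equation of (8) reads
$$\zeta_0'=-(m-\ell)\zeta_0-v_1+mv_2,\qquad\zeta_2'=-(m-\ell)\zeta_2-\zeta_0-v_2.\tag{28}$$
So $\zeta\to0$. From (10),
$$Y^\top(x-x^*)=\rho_*\begin{bmatrix}b'\\-b\end{bmatrix}+r\begin{bmatrix}b'-\lambda\sigma b\\-b\end{bmatrix}+\rho(q+\zeta).\tag{29}$$
In case (A) the last term is $o(r)$. This proves (22). The limit of the logarithm follows because $b\ge31/32$.

In case (B), (2) gives $E=O(e^{-2ms})$, and $\int_0^\infty\ell=\ln(\rho(0)/\rho_*)<\infty$. By (20) and (28), $q$, $v$ and $\zeta$ are $O(e^{-ms/2})$. Since $m/2>\lambda$, the last term of (29) is again $o(r)$. By (9),
$$R=\rho_*(1-8a\cos\beta)+O(e^{-\lambda s}),$$
so $Ut=\int_0^sR=\rho_*s+O(1)$. This proves (23) and Theorem 2.

**Step 5.** *Uniformity and stability in case (A).*

One value of $\alpha$, and so one set $\mathcal T$, serves all initial states in $\mathcal C$. Consider the set of those initial states in $\mathcal C$ whose solution lies in $\mathcal T$ at $s=S$. These sets are relatively open, increase with $S$, and cover $\mathcal C$ by Step 3. By compactness, one $S$ serves all of $\mathcal C$. The solutions are uniformly bounded on $[0,S]$, and $|\mathbf e|\le Cr$ in $\mathcal T$. Now (21) proves part 2.

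For part 3, note that $c(0)\to x^*$ as $\mathbf e(0)\to0$, and that
$$D\rho(0)^2=C\big(L\rho(0)^2+|\vartheta(0)-\vartheta_F(0)|\big)\to0.$$
Since $W$ increases, (26) gives
$$F(c(s))\ge F(c(0))-2CD\rho(0)^2,\qquad s\ge0.\tag{30}$$
The right side tends to $F^*$. The superlevel sets are compact and the maximizer is unique, so $\sup_s|c(s)-x^*|\to0$. Finally, $r\le r(0)$, $|x-c|\le2mr(0)$ and $|\vartheta-\vartheta_F|\le D\rho(0)^2$. This proves part 3. $\blacksquare$

*Proof of Theorem 3.* Take $S$ from Step 5. For $\rho_*=0$ and $d=0$, the states at $s=S$ form a compact subset of $\mathcal T$. The vector field is locally Lipschitz jointly in the state, $\rho_*$ and $d$, and the functions $q,E$ are continuous in the state and $\rho_*$.

By Gronwall's inequality, if $\rho_*$ and $\sup|d|$ are small enough, the perturbed solutions are uniformly bounded on $[0,S]$ and lie in $\mathcal T$ at $S$. They satisfy (17) with the same $\alpha$. Proposition 5 now gives (24).

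Under steering, (16) bounds $u_2$. Since $r\to0$, both $\rho'$ and $\rho''$ tend to zero. Together with the bound $|\kappa^\top\zeta|\le1/64$ from the Appendix, (9) gives $\limsup R\le2\rho_*$. This proves the claim on $s/t$. $\blacksquare$

**Remark 1.** The filter uses the commanded motion, but Theorem 3 shows that errors in this motion do not accumulate. With $\rho_*=0$, small relative actuator errors leave the convergence exact and at least as fast as $e^{-\lambda\omega_0t}$. With $\rho_*>0$, persistent sensor noise of size $\hat d\rho_*^2$ is tolerated.

## VI. Examples

*Example 1 (Hessian-independent transients).* Let $F$ be quadratic with $H\succeq\delta\sqrt{r(0)}\,I$, and let $\vartheta(0)=\vartheta_F(0)$. This initial value can be computed by least squares from one preliminary noise-free lap with $v=0$, $\chi=1$, $\sigma=0$ and $\zeta=0$. Indeed, the proof of Proposition 3 shows that this lap lies on no conic.

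By (2) and (18), $\vartheta\equiv\vartheta_F$. Hence $K=G$, $N=-q$ and $f'=g^\top v$. By (14), $f'\ge\gamma\eta$ whenever $|v|\ge\epsilon/2$. Therefore
$$v=-\operatorname{sat}_\epsilon(mq),\qquad\chi=\psi(|v|/\epsilon).$$
Neither $H$ nor $F^*$ appears. The entire trajectory of the vehicle is thus the same for all these Hessians, however large or ill-conditioned, under either actuation. The center moves straight toward the source.

*Example 2 (Unbounded Hessians).* Let $F$ satisfy Assumption 1 except for the bound $L$, as does the Rosenbrock map $-x_1^2-(x_2-x_1^2)^2$. Use speed tuning with $\rho_*=0$. Fix $\Gamma(0)$ and a compact set $\mathcal K$ of initial positions, and let $\vartheta(0)=(y(0),0,0)$. Then part 1 of Theorem 1 holds on $\mathcal K$ for all sufficiently small $r(0)$.

To see this, choose $F_0\in(\inf F,\min_{\mathcal K}F)$. Take a smooth, locally finite partition of unity $(\pi_j)_{j\ge0}$ on $(\inf F,\infty)$, with $\pi_0=1$ on $[F_0,\infty)$ and each $\pi_j$ vanishing near $\inf F$. Let $\Psi$ have derivative $\sum_jk_j\pi_j$, where $k_0=1$ and $k_j>0$, and let $\Psi(F_0)=F_0$.

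Each field $\pi_j(F)\nabla F$ is $C^1$ with compact support. So $\Psi\circ F$ satisfies Assumption 1 if the $k_j$ decrease fast enough. For this map, $D\rho(0)^2=O(r(0))$ uniformly on $\mathcal K$. By (30) and $|x-c|\le2mr(0)$, the vehicle stays in $\{F>F_0\}$ when $r(0)$ is small. There $\Psi\circ F=F$, so the two closed loops have the same solution.

## VII. Conclusion

A single feedback for the radius of curvature yields Newton source seekers for both standard ways of actuating a unicycle. With speed tuning, the semiglobal practical result of [16] on isotropic quadratics is replaced by global, exact convergence with an assigned exponent on all maps satisfying Assumption 1. With steering, convergence to a source-centered orbit is global on quadratic maps, with a Hessian-independent exponent.

On nonquadratic maps our steering result is only semiglobal and practical, and it requires a small final radius. The constants in (7) were chosen to keep the proofs short. They make the center move slowly relative to the vehicle, and we have neither optimized them nor tested them numerically.

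## Appendix

*Proof of Proposition 1.* With $z=Y^\top(x-x^*)$, the plant is $\dot z=-u_2Jz+u_1e_1$, and $y$ depends on $z$ alone. At the equilibrium, the output equals $y_e$ for every $\tau$, so the equilibrium persists. The Jacobian is affine in $\tau$. At $\tau=0$ it is block triangular, with a diagonal block $-u_2J$ whose eigenvalues are $\pm iu_2$. The claim follows from continuity of the eigenvalues. $\blacksquare$

*Proof of Proposition 2.* Since $\chi\in[0,1]$, the state $\sigma$ stays in $[0,1]$ and $|\sigma'|\le1/(2m)$. Hence $0\le\ell\le\lambda$ and $r(0)e^{-\lambda s}\le r\le r(0)$.

In (28) we have $m-\ell\ge1+\lambda=(m+1)/2$ and $|v|\le\epsilon$. So the bounds $|\zeta_0|\le2\epsilon$ and $|\zeta_2|\le3\epsilon/(1+\lambda)$ are preserved. They give $|\zeta|\le11\epsilon$, hence $|\xi|\le2m$, and
$$|\kappa^\top\zeta|=|2m\zeta_0+(m^2+1)\zeta_2|\le10m\epsilon=\tfrac1{64}.$$
Moreover,
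$$8a\rho+2|\rho'b'|\le(8+6\lambda)a\rho\le\tfrac14\rho,\qquad-\tfrac14\rho\le\rho''\le(\lambda^2+\tfrac14)\rho,\qquad0<b\le\tfrac{33}{32}.$$
Substitution in (9) gives the bounds on $R$. Thus $x$, $y$, $A$ and $\phi$ are bounded on bounded intervals, and Lemma 1 gives existence for all $s\ge0$.

Let $p=\rho b$. Then $R=p+p''+\rho\kappa^\top\zeta$ and $\rho\xi=(p',-p)^\top+\rho\zeta$. By (8),
$$(\rho\xi)'+J\rho\xi=(p+p'')e_1+\rho(\zeta'-\ell\zeta+J\zeta)=Re_1-\rho v.$$
For $d=0$, this identity and (6) give $c'=\rho Yv$. $\blacksquare$

*Proof of Proposition 3.* The matrix $M$ depends only on controller signals, and the argument does not use how $y$ is generated. We may therefore let $x,\theta,c$ belong to an undisturbed copy of (6) driven by the same $R$.

For $0\le\tau\le s$, Proposition 2 gives
$$\begin{gathered}1\le\frac{\rho(s-\tau)}{\rho(s)}\le e^{\lambda\tau},\qquad|c(s-\tau)-c(s)|\le\epsilon\tau\rho(s-\tau),\\|x(s-\tau)-c(s)|\le2m(1+\tau)e^{\lambda\tau}\rho(s).\end{gathered}\tag{31}$$
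Let $Q$ be a polynomial of degree at most two. Up to fixed factors, $\vartheta_Q$ lists the coefficients of $w\mapsto Q(c+\rho Yw)$. So every vector of $\mathbb R^6$ equals $\vartheta_Q(s)$ for some $Q$, and (31) gives
$$\frac{|\vartheta_Q(s)|}{C(1+\tau)^2}\le|\vartheta_Q(s-\tau)|\le C(1+\tau)^2e^{2\lambda\tau}|\vartheta_Q(s)|.\tag{32}$$
By (3) and (18),
$$(\vartheta_Q^\top M\vartheta_Q)(s)=e^{-2ms}(\vartheta_Q^\top M\vartheta_Q)(0)+\int_0^se^{-2m\tau}Q(x(s-\tau))^2\,d\tau.$$
Since $|Q(x)|\le C|\vartheta_Q|$ and $2m-4\lambda=2$, the upper bound in (17) follows from (32). For $s\le3\pi$, the lower bound follows from the first term and (32).

For $s\ge3\pi$, choose $s_0\in[s-3\pi,s-2\pi]$ with $\beta(s_0)=0$ modulo $2\pi$. By (32), it suffices to show that
$$\int_{s_0}^{s_0+2\pi}Q(x)^2\ge k\,|\vartheta_Q(s_0)|^2\tag{33}$$
for some $k>0$ that depends only on $\lambda$. Consider the normalized curve
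$$X(\tau)=Y(s_0)^\top\frac{x(s_0+\tau)-c(s_0)}{\rho(s_0)},\qquad0\le\tau\le2\pi.$$
It satisfies
$$|X(0)|\le2m,\qquad \frac{dX}{d\tau}=\hat R(\tau)e^{J\tau}e_1,\qquad\tfrac14e^{-2\pi\lambda}\le\hat R\le2m^2.\tag{34}$$

We introduce a functional that separates these curves from ellipses. Put $n(\tau)=e^{J\tau}e_2$, $\tau_i=i\pi/3$ and
$$\Sigma(X)=-\sum_{i=0}^5(-1)^in(\tau_i)^\top X(\tau_i).$$
The numbers $\varrho_i=\rho(s_0+\tau_i)/\rho(s_0)$ are nonincreasing, with $\varrho_0=1$, and $b(s_0+\tau_i)=1+(-1)^ia$. Using (10), (31) and $|\zeta_2|\le3\epsilon$, we obtain
$$\begin{aligned}\Sigma(X)&\ge\sum_i(-1)^i\varrho_i+a\sum_i\varrho_i-18\epsilon-5\pi\epsilon\\&\ge(1-\varrho_1)+a(1+\varrho_1)-34\epsilon\\&\ge2a-34\epsilon=6\epsilon.\end{aligned}\tag{35}$$

Suppose that no $k$ satisfies (33) for all solutions, all such $s_0$ and all $Q$. Normalize $|\vartheta_Q(s_0)|=1$. Pass to a subsequence along which these vectors converge, the curves converge uniformly, and the functions $\hat R$ converge weak-$*$. The limit curve $X$ satisfies (34) and (35), and it lies in the zero set of a nonzero polynomial $P$ of degree at most two.

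By (34), every nonzero linear function of $X$ is piecewise strictly monotone. So $X$ meets each line in finitely many points, and the zero set of $P$ is not contained in two lines. It is therefore a nondegenerate conic.

Differentiating $P(X)=0$ gives $\nabla P(X(\tau))^\top e^{J\tau}e_1=0$ almost everywhere, and hence everywhere by continuity. The conic thus has tangents in every direction. This excludes parabolas and hyperbolas, so it is an ellipse, with some center $X_c$.

For $\tau\in[0,\pi]$, the points $X(\tau)$ and $X(\tau+\pi)$ have parallel tangents. They are distinct, because $n(\tau)^\top(X(\tau+\pi)-X(\tau))>0$ by (34). Hence $X(\tau)+X(\tau+\pi)=2X_c$, and
$$\Sigma(X)=-2\big(n(0)-n(\pi/3)+n(2\pi/3)\big)^\top X_c=0.$$
This contradicts (35). $\blacksquare$

*Proof of Proposition 4.* Fix $s$, and let $Q$ be the second-order Taylor polynomial of $F$ at $c(s)$. Then $\vartheta_Q(s)=\vartheta_F(s)$. Since $\|\nabla^2(F-Q)\|\le2L$ and $|c(0)-c(s)|\le\epsilon s\rho(0)$,
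$$|\vartheta(0)-\vartheta_Q(0)|\le C(1+s)^2(L+\Delta(0))\rho(0)^2.$$
Let $\Lambda_s(\tau)\le2L$ be the maximum of $\|\nabla^2F(w)-\nabla^2F(c(s))\|$ over the disc $|w-c(s)|\le2m(1+\tau)e^{\lambda\tau}\rho(s)$. By (31),
$$|(F-Q)(x(s-\tau))|\le C\Lambda_s(\tau)(1+\tau)^2e^{2\lambda\tau}\rho(s)^2.$$
Integrate (2) over $[0,s]$ with $\bar\vartheta=\vartheta_Q$. Using (17) and $\rho(0)\le e^{\lambda s}\rho(s)$, we get
$$\Delta(s)^2\le Ce^{-2s}(1+s)^4(L+\Delta(0))^2+C\int_0^se^{-2\tau}(1+\tau)^4\Lambda_s(\tau)^2\,d\tau.$$
Also, $\rho^2\iota$ is the first component of $\Gamma\phi(y-\phi^\top\vartheta)$. Hence $|\iota(s)|\le C(\Delta(s)+\Lambda_s(0))$, which proves (19).

For quadratic $F$ we have $\Lambda_s\equiv0$. If $\rho\to0$ and $c$ is bounded, then $\Lambda_s(\tau)\to0$ for each $\tau$, because $\nabla^2F$ is uniformly continuous on compact sets. Dominated convergence completes the proof. $\blacksquare$

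*Proof of Proposition 5.* Let $h=\lambda_{\min}(H)$ and $H_Y=Y^\top HY$. We estimate on the closure of $\mathcal T$, with $\bar E\le1$. There $|q+\xi|\le3m$, so $|x-x^*|\le3m\rho$. From (15) and (16),
$$q'=(\ell I-J)q+v+\tilde d,\qquad\tilde d=\frac R\rho Y^\top d_1-d_2J(q+\xi),\qquad|\tilde d|\le C|d|.$$
Moreover,
$$\vartheta_{Q^*}=\big(F^*-\tfrac12\rho^2q^\top H_Yq,\ -\rho^2H_Yq,\ \rho^2H_Y\big),\qquad H_Y'=(1+d_2)(H_YJ-JH_Y).$$
Comparison with (18) gives $\vartheta_{Q^*}'=A\vartheta_{Q^*}+\mu$ with $|\mu|\le C\rho^2|d|$. Also $|y-Q^*(x)|\le\rho^2(\varpi(\rho)+|d|)$. Now (2), (17) and $2m-4\ell\ge2$ give the third inequality of (20).

By (17), $|\vartheta-\vartheta_{Q^*}|\le\rho^2\sqrt{E/\alpha}$. If $\bar E$ is small and $\delta\sqrt{\bar r}\le h/2$, then $G\succeq\frac h2\rho^2I\succeq\eta I$. So $K=G$ and $N+q=G^{-1}(g+Gq)$. The expression $g+Gq$ vanishes at $\vartheta=\vartheta_{Q^*}$, which gives the first inequality of (20).

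The map $\operatorname{sat}_\epsilon$ is odd and 1-Lipschitz, so $|v+\operatorname{sat}_\epsilon(mq)|\le m|N+q|$. For $|q|\le2\nu$ we have $q^\top\operatorname{sat}_\epsilon(mq)\ge m|q|^2/2$. Hence
$$|q|'\le(\ell-m/2)|q|+m|N+q|+|\tilde d|,$$
which gives the second inequality of (20).

Choose first $\bar E$, and then $\bar r$ and $\bar d$, so small that
$$m|N+q|+|\tilde d|\le\nu/16,\qquad(\varpi(\rho)+\bar d)^2+C\bar d\le\bar E.$$
This is possible because either $\rho\le2\bar r$ or $\varpi\equiv0$. Then
$$|q|'\le-|q|/2+\nu/16,\qquad E'\le-2E+\bar E,\qquad r'\le0,$$
so the solution cannot leave $\mathcal T$.

For $s\ge s_1+5$,
$$|N|\le|q|+\frac\nu{16}\le2\nu e^{-5/2}+\frac\nu8+\frac\nu{16}<\frac\nu2.$$
Thus $|v|<\epsilon/2$ and $\chi=0$. From then on $1-\sigma$ decays at rate $1/(2m)$, so $\sigma\to1$ and $\int_{s_1}^\infty(1-\sigma)\le5+2m$. Since $(\ln r+\lambda s)'=\lambda(1-\sigma)\ge0$, the remaining claims follow. $\blacksquare$
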